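# The price of Nash fairness for balanced TSP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nguyen, Baiou, Nguyen and Vo [9] proposed *Nash Fairness* (NF) solutions as a compromise between the total cost of a tour and its *max-min distance*, the gap between its largest and smallest edge costs. We determine how good this compromise can be guaranteed to be. For each of the two objectives, the *price of Nash fairness* is the ratio between the best value over NF solutions and the best value over all tours. We first prove that, for arbitrary positive costs, both prices are less than $3\sqrt n\,2^{\nu}$ on a graph with $n$ vertices and at most $\nu$ edge-disjoint tours. We then construct matching examples. On the complete graph, the worst case of each price is $\Theta(\sqrt n\,2^{n/2})$. Under the triangle inequality, the worst case of each price is $\Theta(n)$, and for the total cost and odd $n$ the supremum is exactly $(n-1)/2$. Finally, for infinitely many $n$, we give $n$ points in the Euclidean plane on which every NF solution is $\Omega(n/\log n)$ times longer than a shortest tour.

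## 1 INTRODUCTION

The Balanced Traveling Salesman Problem (BTSP) of Larusic and Punnen [6] asks for a tour whose edge costs are as close to each other as possible. It belongs to the family of balanced optimization problems of Martello et al. [7].

Formally, let $G=(V,E)$ be a Hamiltonian graph with $n$ vertices and positive edge costs $c$. For a tour (Hamiltonian cycle) $H$, put

$$P(H)=\sum_{e\in H}c(e),\qquad Q(H)=\max_{e\in H}c(e)-\min_{e\in H}c(e).$$

The classical TSP minimizes the total cost $P$, and BTSP minimizes the max-min distance $Q$. An optimal tour for BTSP can be arbitrarily more expensive than a shortest tour, already on five vertices. For this reason, Nguyen, Baiou, Nguyen and Vo [9] introduced NF solutions, the tours $H^*$ satisfying

$$P(H)Q(H^*)+Q(H)P(H^*)\ \ge\ 2P(H^*)Q(H^*)\quad\text{for every tour }H. \tag{1}$$

They proved that such tours exist. They also gave algorithms for the NF solution with smallest $P$, called *efficient* (ENF), and for the one with smallest $Q$, called *balanced* (BNF). On their nine TSPLIB instances, the ENF solution is within a factor $1.71$ of the minimum of $P$, and the BNF solution is within a factor $1.70$ of the minimum of $Q$. The notion was later carried over to assignments [8] and to general bi-objective minimization [10]. To our knowledge, no worst-case analysis of these two ratios has been published.

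The closest quantitative work concerns the price of fairness of Bertsimas, Farias and Trichakis [2], who maximize utilities over a convex set. In that setting proportional fairness is cheap: Cao, Ding and Granot [3] show that two players with equal maximum utilities lose at most 6.7% of the total. Nicosia, Pacifici and Pferschy [11] study the same question for a discrete allocation problem. These bounds do not cover (1), where the objectives are minimized and both come from one cost vector.

In this paper, we find the worst-case order of both ratios. The common cost vector turns out to force a guarantee that is independent of the costs and is governed by the number of edge-disjoint tours. Our lower bounds show that this guarantee cannot be improved by more than a constant factor. They hold for *every* NF solution of the constructed instances, so no rule for choosing among NF solutions can avoid them. Table 1 lists the results. The two columns are attained by different cost vectors.

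**Table 1: Worst-case price of Nash fairness**

| Instances on $n$ vertices | Total cost (ENF) | Max-min distance (BNF) |
|---|---|---|
| Complete graph | $\Theta(\sqrt n\,2^{n/2})$ | $\Theta(\sqrt n\,2^{n/2})$ |
| $2d$-regular graphs, $4\le d\le (n-1)/2$, $n$ large | $\Theta(\sqrt n\,2^{d})$ | $\Theta(\sqrt n\,2^{d})$ |
| Metric | $\Theta(n)$; supremum $(n-1)/2$ for odd $n$ | $\Theta(n)$ |
| Euclidean plane | $O(n)$; $\Omega(n/\log n)$ for infinitely many $n$ | $O(n)$ |

Section 2 defines the two prices and gives two basic lemmas. Section 3 proves the general upper bound, and Section 4 the matching lower bounds. Section 5 treats metric and Euclidean instances.

## 2 PRICE OF NASH FAIRNESS FOR BTSP

### 2.1 Improving sequences

Let $P_{\min}$ and $Q_{\min}$ be the minima of $P$ and $Q$ over all tours.

**Definition 2.1.** The prices of Nash fairness of an instance are

$$\mathrm{PoF}_P=\frac{\min\{P(H): H\text{ is NF}\}}{P_{\min}},\qquad \mathrm{PoF}_Q=\frac{\min\{Q(H): H\text{ is NF}\}}{Q_{\min}}.$$

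A tour with $Q=0$ is NF, so we set $\mathrm{PoF}_Q=1$ when $Q_{\min}=0$.

We say that $H'$ *beats* $H$ if $P(H),Q(H)>0$ and

$$\frac{P(H')}{P(H)}+\frac{Q(H')}{Q(H)}<2. \tag{2}$$

By (1), a tour is NF exactly when no tour beats it. Since (2) is strict, it survives small changes of the costs. We may therefore use zero costs in a construction and remove them at the end.

**Lemma 2.2.** *From any tour $H_0$ there is a sequence of tours $H_0,\dots,H_N$ ending in an NF solution whose values $P_i=P(H_i)$ and $Q_i=Q(H_i)$ satisfy*

$$P_{i+1}<2P_i,\qquad Q_{i+1}<2Q_i,\qquad P_{i+1}Q_{i+1}<P_iQ_i\qquad(0\le i<N).$$

*Proof.* While $H_i$ is not NF, let $H_{i+1}$ beat it. The first two inequalities follow from (2). The third follows from (2) and the arithmetic-geometric mean inequality, as in the existence proof of [9, Theorem 3.4]. It implies that no tour is repeated, so the sequence ends. □

### 2.2 Perturbation of uniform tours

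Let $c^\varepsilon$ be nonnegative costs depending continuously on a small parameter $\varepsilon\ge0$, with objectives $P^\varepsilon$ and $Q^\varepsilon$. A tour is *uniform of level $\gamma$* if all its edges have cost $\gamma$ under $c^0$.

**Lemma 2.3.** *Let $0<\gamma_1<\dots<\gamma_t$ satisfy $\gamma_{i+1}<2\gamma_i$, and let $H_1,\dots,H_t$ be tours. Assume that:*

- *(a) $H_i$ is uniform of level $\gamma_i$;*
- *(b) if $H$ is uniform of level less than $\gamma_i$, then $Q^\varepsilon(H)>0$ for small $\varepsilon>0$, and $Q^\varepsilon(H_i)/Q^\varepsilon(H)\to0$ as $\varepsilon\to0$;*
- *(c) under $c^0$, every tour with $P^0\le n\gamma_1/2$ is beaten.*

*Then, for small $\varepsilon>0$, every tour with $P^0<n\gamma_t$ is beaten under $c^\varepsilon$. In particular,*

$$\liminf_{\varepsilon\to0^+}\ \mathrm{PoF}_P(c^\varepsilon)\ \ge\ n\gamma_t/P^0_{\min}.$$

*Proof.* There are finitely many tours, so we may fix one tour $H$ with $\mu=P^0(H)/n<\gamma_t$. If $\mu\le\gamma_1/2$, we use (c) and continuity.

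Otherwise, let $i$ be the least index with $\gamma_i>\mu$. Then $\gamma_i<2\mu$, so $P^\varepsilon(H_i)/P^\varepsilon(H)$ tends to a limit smaller than 2. The ratio $Q^\varepsilon(H_i)/Q^\varepsilon(H)$ tends to 0, by (b) if $H$ is uniform and by continuity if it is not. Hence $H_i$ beats $H$ for small $\varepsilon$.

Condition (c) also gives $P^0_{\min}>0$, and the last claim follows. □

**Remark 2.4.** Number the edges by distinct positive integers $\sigma(e)$ and put

$$c^\varepsilon(e)=c^0(e)+\sigma(e)\,\varepsilon^{1+c^0(e)}.$$

These costs are positive for $\varepsilon>0$. A uniform tour of level $\gamma$ has $Q^\varepsilon$ equal to a positive constant times $\varepsilon^{1+\gamma}$. So (a) implies (b) for this perturbation.

## 3 UPPER BOUND FOR GENERAL COSTS

Let $\nu=\nu(G)$ be the maximum number of pairwise edge-disjoint tours in $G$. It is at most half the minimum degree.

Write $\mu(H)=P(H)/n$ for the mean edge cost. Every edge of $H$ has cost within $Q(H)$ of $\mu(H)$. Therefore

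$$|\mu(H)-\mu(H')|>Q(H)+Q(H')\ \Longrightarrow\ H\text{ and }H'\text{ are edge-disjoint}. \tag{3}$$

We will see that, apart from a factor of order $\sqrt n$, each doubling of an objective along an improving sequence requires one more edge-disjoint tour.

**Lemma 3.1.** *Let $H_0,\dots,H_N$ be tours, and let $y_0,\dots,y_N$ be positive numbers with $y_0<2$ and $y_{i+1}<2y_i$. Suppose that $H_i$ and $H_j$ are edge-disjoint whenever $i<j$ and $y_j-y_i>1/y_i+1/y_j$. Then $y_N<3\cdot2^{\nu}$.*

*Proof.* We may assume that some term is at least 2. Let $z_1$ be the first such term, so that $z_1<4$. Given $z_k$, let $z_{k+1}$ be the first later term exceeding $z_k+1$, and stop at $z_r$ when there is none.

The selected terms are at least 2 and differ pairwise by more than 1. Their tours are thus pairwise edge-disjoint, and $r\le\nu$.

The term just before $z_{k+1}$ is at most $z_k+1$, so $z_{k+1}+2<2(z_k+2)$. Hence $z_r+2<6\cdot2^{r-1}$, and $y_N\le z_r+1<3\cdot2^\nu$. □

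**Theorem 3.2.** *Every instance with positive costs satisfies $\mathrm{PoF}_P<3\sqrt n\,2^\nu$ and $\mathrm{PoF}_Q<3\sqrt n\,2^\nu$.*

*Proof.* Every tour has $Q<P$, and scaling the costs changes neither price. In both parts we take a sequence from Lemma 2.2 and write $\mu_i=\mu(H_i)$.

For the first bound, start from a shortest tour and scale so that $P_0=\sqrt n$. Then $P_iQ_i\le P_0Q_0<n$, which gives $Q_i<1/\mu_i$. By (3), Lemma 3.1 applies with $y_i=\mu_i$. Hence $P_N/P_0=\sqrt n\,\mu_N<3\sqrt n\,2^\nu$.

For the second bound, we may assume $Q_{\min}>0$. Start from a tour minimizing $Q$ and scale so that $Q_N=\sqrt n$. The products $\mu_iQ_i$ decrease to $\mu_NQ_N>1$. If $i<j$ and $1/Q_i-1/Q_j>Q_i+Q_j$, then

$$\mu_i-\mu_j\ \ge\ \mu_jQ_j\left(\frac1{Q_i}-\frac1{Q_j}\right)>Q_i+Q_j,$$

so $H_i$ and $H_j$ are edge-disjoint by (3). Lemma 3.1 therefore applies to the reversed sequence, with $y_i=1/Q_{N-i}$. Hence $Q_N/Q_0=\sqrt n\,y_N<3\sqrt n\,2^\nu$. □

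**Remark 3.3.** The proof uses only that all tours have $n$ edges. The bound holds for any family of $n$-element sets having at most $\nu$ pairwise disjoint members, for example the assignments considered in [8].

## 4 LOWER BOUNDS FOR GENERAL COSTS

We now realize both factors of Theorem 3.2 in one instance. The exponential factor comes from edge-disjoint tours $W_1,W_2,\dots$, and the factor $\sqrt n$ from gradual modifications of $W_1$.

For the total cost, the two parts could interfere. The first tours $W_i$ must have cheap edges, and mixing these into the modified tours could create a cheap NF solution. We prevent this by a parity restriction on those $W_i$. Throughout this section, $n$ is sufficiently large.

### 4.1 Edge-disjoint tours

Take $V=\mathbb Z_n$. The *step* of an edge is the cyclic distance between its ends, and $E_k$ denotes the set of edges of step $k$. We use two published theorems.

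- **Bermond, Favaron and Mahéo [1].** Every connected 4-regular Cayley graph of a finite abelian group decomposes into two Hamiltonian cycles. In particular, $E_a\cup E_b$ does so if $1\le a<b<n/2$ and $\gcd(a,b)=1$.
- **Csaba, Kühn, Lo, Osthus and Treglown [4, Theorem 1.1.3].** For $n$ large and $D\ge\lfloor n/2\rfloor$, every $D$-regular graph on $n$ vertices decomposes into Hamiltonian cycles and at most one perfect matching.

Put $r=\lfloor (n-1)/2\rfloor$ and $h=\lceil\log_2n\rceil$.

**Lemma 4.1.** *The complete graph contains pairwise edge-disjoint tours $W_1,\dots,W_{r-3}$ avoiding $E_2\cup E_{11}\cup E_{13}$ such that $W_1=E_1$ and, for $2\le i\le 2h+1$, every edge of $W_i$ has an odd step of at most $5(i-1)$.*

*Proof.* Apply [1] to the first $h$ pairs in the list $(3,5),(7,9),(15,17),(19,21),\dots$, from which only $(11,13)$ is omitted. This gives $W_2,\dots,W_{2h+1}$ with the required steps.

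After deleting these tours and $E_1\cup E_2\cup E_{11}\cup E_{13}$, the remaining graph is regular of degree $n-4h-9\ge\lfloor n/2\rfloor$. By [4], it contains $r-2h-4$ further edge-disjoint tours. □

Fix $d$ with $4\le d\le r$ and put $t=d-3$. Let $G_d$ be the $2d$-regular graph with edge set

$$E_2\cup E_{11}\cup E_{13}\cup W_1\cup\dots\cup W_t.$$

We also put $\lambda=2-1/n$. Bernoulli's inequality gives

$$\lambda^{i-1}-1\ge\tfrac79(i-1)\quad(i\ge1),\qquad\quad \lambda^{t-1}\ge\tfrac34\,2^{t-1}. \tag{4}$$

### 4.2 Blocks and detours

Let $\ell\ge7$ and $x\in V$, and write $a_i=x+2i$ and $b_i=x+2i-1$. The *braid* from $x$ to $x+2\ell$ is the path

$$a_0,\ \ b_1,b_2,\dots,b_6,\ \ b_7,a_1,\ b_8,a_2,\ \dots,\ b_\ell,a_{\ell-6},\ \ a_{\ell-5},\dots,a_\ell .$$

It visits each vertex of $[x,x+2\ell]$ once. It has one edge of step 1 and twelve edges of step 2, which we call *toll edges*. Its other $2\ell-13$ edges have step 11 or 13, and we call them *free edges*. Each free edge joins some $a_i$ to some $b_{i'}$ further to the right.

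A *block* is an interval $[x,x+4\ell+1]$ with $4\ell+1\le n/2$. Its *detour* consists of the braid from $x$ to $x+2\ell$, one edge of step 1, and the braid from $x+2\ell+1$ to $x+4\ell+1$. The detour has 24 toll edges and $4\ell-26$ free edges. It can replace the subpath of $W_1$ through the block.

We now choose the sizes of the blocks. Put

$$s=\lfloor n^{1/4}/10\rfloor,\qquad \beta=\frac{2n}{3s(s+1)}\ \ge\ 3000s^2 .$$

Let $p_{s+1}=n$. For $4\le j\le s$, choose an integer $p_j\equiv n+2(s+1-j)\pmod 4$ with $|p_j-\beta j(j+1)|\le2$.

Each difference $z_j=p_{j+1}-p_j$ is positive, congruent to 2 modulo 4, and at most $n/3+4$. So there is a block with exactly $z_j$ free edges, and it has $z_j+28$ vertices. Since

$$\sum_{j=4}^s(z_j+28)=n-p_4+28(s-3)\le n,$$

we can fix vertex-disjoint blocks $I_4,\dots,I_s$ of these sizes. From now on, toll edges and free edges are those of these blocks.

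The next lemma says that a tour which takes free edges without toll edges must use many edges of $W_2,W_3,\dots$.

**Lemma 4.2.** *Let $4\le j\le s+1$. Let $H$ be a tour contained in the union of the detours and of $W_1,\dots,W_{2h+1}$, with no toll edge in $I_4,\dots,I_{j-1}$. If $H$ has $z$ free edges in these blocks and $n_i$ edges in $W_i$, then*

$$z\le\frac79\sum_{i\ge2}(i-1)\,n_i .$$

*Proof.* We use vertex potentials, as in [5]. Let $U=I_4\cup\dots\cup I_{j-1}$. Put $\pi=0$ outside $U$, and on each block $[x,x+4\ell+1]$ of $U$ put

$$\pi(x+k)=(-1)^{k+1}\min\{k,\ 4\ell+1-k\}.$$

For an edge $e=vw$, write $\pi(e)=\pi(v)+\pi(w)$. We need two properties.

First, if $e$ is a free edge in $U$, then $\pi(e)$ equals its step, so $\pi(e)\ge11$. Indeed, let its ends be $x+k$ and $x+k'$ with $k<k'$. In the first braid, $k$ is even and $k'$ is odd, so $\pi(e)=-k+k'$. In the second braid, $k$ is odd and $k'$ is even, so $\pi(e)=(4\ell+1-k)-(4\ell+1-k')$.

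Second, if $e$ has odd step $k$, then $|\pi(e)|\le k$. To see this, note that $|\pi|$ changes by at most 1 between consecutive vertices. If both ends of $e$ lie in one block of $U$, their positions differ by $k$ and their potentials have opposite signs, which gives the bound. Otherwise $\pi$ vanishes at some vertex of the shorter arc between the ends, and then $|\pi(v)|+|\pi(w)|\le k$.

Let $A$ and $B$ be the sets of edges of $H\setminus W_1$ and of $W_1\setminus H$, respectively, that have an end in $U$. Every vertex has the same degree in $H\setminus W_1$ as in $W_1\setminus H$, so $|B|\le2|A|$. The sum of $\pi(e)$ over any tour is $2\sum_v\pi(v)$. Comparing $H$ with $W_1$ gives

$$\sum_{e\in A}\pi(e)=\sum_{e\in B}\pi(e)\le|B|\le2|A| .$$

Thus $\sum_{e\in A}(\pi(e)-2)\le0$. Each of the $z$ free edges contributes at least 9 to this sum. Every other edge of $A$ lies in some $W_i$ with $2\le i\le 2h+1$, and it contributes at least $-5(i-1)-2\ge-7(i-1)$. The claim follows. □

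Both constructions below use numbers $q_4>\dots>q_s\ge6$ with $\sum_j q_j\le10s^2$, and the following *basic costs*:

- edges of $W_1$ cost 1;
- free edges cost 0;
- toll edges of $I_j$ cost $q_j$.

For $4\le j\le s$, let $T_j$ be the tour obtained from $W_1$ by taking the detours of $I_j,\dots,I_s$. Since $n-\sum_{i\ge j}z_i=p_j$, we have $P(T_j)=p_j+24\sum_{i\ge j}(q_i-1)\le p_j+240s^2$. Hence

$$Q(T_j)=q_j,\qquad \beta\big(j(j+1)-\tfrac12\big)\le p_j\le P(T_j)\le\beta\big(j(j+1)+\tfrac12\big). \tag{5}$$

### 4.3 Total cost of the ENF solution

**Theorem 4.3.** *There is an absolute constant $\kappa>0$ such that, for $n$ large and $4\le d\le(n-1)/2$, every graph on $V$ containing $G_d$ has positive costs with $\mathrm{PoF}_P\ge\kappa\sqrt n\,2^d$.*

*Proof.* Define $c^0$ by the basic costs with

$$q_j=\frac{10s^2}{(j-3)(j-2)}.$$

Give cost $\lambda^{i-1}$ to the edges of $W_i$ for $2\le i\le t$, and cost $n$ to all remaining edges. We apply Lemma 2.3 and Remark 2.4 with $H_i=W_i$ and $\gamma_i=\lambda^{i-1}$. Only condition (c) needs proof.

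Let $H$ be a tour with $P(H)\le n/2$ under $c^0$. As $\lambda^{2h}\ge n$, it is contained in the union of the detours and of the $W_i$ with $i\le\min\{t,2h+1\}$. It contains a free edge, because every other edge costs at least 1.

Let $j$ be the least index such that $H$ has a toll edge in $I_j$, with $j=s+1$ if there is none. With the notation of Lemma 4.2, summing $c^0(e)-1$ over $H$ gives

$$P(H)\ \ge\ n-\sum_{i\ge j}z_i-z+\sum_{i\ge2}(\lambda^{i-1}-1)\,n_i\ \ge\ p_j ,$$

where the last step uses Lemma 4.2 and (4). Since $p_s$ and $p_{s+1}$ exceed $n/2$, we have $j\le s-1$. Moreover $Q(H)\ge q_j$. By (5),

$$\frac{P(T_{j+1})}{P(H)}+\frac{Q(T_{j+1})}{Q(H)}\le\frac{(j+1)(j+2)+\frac12}{j(j+1)-\frac12}+\frac{j-3}{j-1}=2+\frac{2j+3}{j^2+j-\frac12}-\frac2{j-1}.$$

This is less than 2, since $(2j+3)(j-1)<2j^2+2j-1$. So $T_{j+1}$ beats $H$, which proves (c).

Finally, $P^0_{\min}\le P(T_4)\le\frac{41}{2}\beta\le14n/s^2$. Lemma 2.3 gives $\mathrm{PoF}_P\ge s^2\lambda^{t-1}/15$ for small $\varepsilon>0$. By (4), this is $\Omega(\sqrt n\,2^d)$. □

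### 4.4 Max-min distance of the BNF solution

For the second price, the improving moves pass through the same tours in the opposite order.

**Theorem 4.4.** *There is an absolute constant $\kappa>0$ such that, for $n$ large and $4\le d\le(n-1)/2$, every graph on $V$ containing $G_d$ has positive costs with $\mathrm{PoF}_Q\ge\kappa\sqrt n\,2^d$.*

*Proof.* Take the basic costs with

$$q_j=\frac{10s^2}{(j+3)(j+4)}.$$

Choose an edge of $W_1$ inside $I_s$ that is not on its detour, and raise its cost to $q_s$. No $T_j$ uses this edge, so (5) still holds.

Let $M$ be large. For $2\le i\le t$, give one edge of $W_i$ the cost $M^i+(q_s-1)\lambda^{1-i}$, and give its other edges the cost $M^i$. Give the remaining edges the distinct costs $M^{t+1},M^{t+2},\dots$. Then

$$Q(W_i)=(q_s-1)\lambda^{1-i}\qquad(1\le i\le t).$$

We claim that every tour $H$ with $Q(H)<q_4$ is beaten. Let $F$ be the union of $W_1$ and the detours. For large $M$, such a tour is one of $W_2,\dots,W_t$ or is contained in $F$.

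*Case 1: $H=W_i$ with $i\ge2$.* We have $Q(W_{i-1})/Q(W_i)=\lambda<2$, while $P(W_{i-1})/P(W_i)\to0$ as $M\to\infty$. So $W_{i-1}$ beats $H$.

*Case 2: $H\subseteq F$ has no free edge.* Then $P(H)\ge n$. Either $H=W_1$ or $H$ has a toll edge, so its largest cost is at least $q_s$. Fewer than $n$ edges of $F$ cost more than 1, so $Q(H)\ge q_s-1$. Since $P(T_s)\le3n/4$ by (5), and $q_s/(q_s-1)\le6/5$, the tour $T_s$ beats $H$.

*Case 3: $H\subseteq F$ has a free edge.* Here $n_i=0$ for $i\ge2$, so Lemma 4.2 shows that $H$ has a toll edge. Let $I_j$ be the first block containing one. Then $Q(H)\ge q_j$, so $j\ge5$. By Lemma 4.2 again, $H$ has no free edge in an earlier block, so $P(H)\ge p_j$. By (5),

$$\frac{P(T_{j-1})}{P(H)}+\frac{Q(T_{j-1})}{Q(H)}\le\frac{(j-1)j+\frac12}{j(j+1)-\frac12}+\frac{j+4}{j+2}=2-\frac{2j-1}{j^2+j-\frac12}+\frac2{j+2}.$$

This is less than 2, since $(2j-1)(j+2)>2j^2+2j-1$. The claim is proved.

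Adding a small constant to all costs makes them positive, leaves $Q$ unchanged and preserves the claim. Every NF solution then has $Q\ge q_4$, and in particular $Q_{\min}>0$. Hence

$$\mathrm{PoF}_Q\ge\frac{q_4}{Q(W_t)}\ge\frac{s^2\lambda^{t-1}}{56}=\Omega(\sqrt n\,2^d).\qquad\square$$

**Corollary 4.5.** *Over positive costs on $K_n$, the supremum of each price is $\Theta(\sqrt n\,2^{n/2})$. Over positive costs on Hamiltonian $2d$-regular graphs with $n$ vertices, where $n$ is large and $4\le d\le(n-1)/2$, it is $\Theta(\sqrt n\,2^d)$.*

*Proof.* A $2d$-regular graph has $\nu\le d$. The complete graph contains $G_r$ and has $\nu\le r$. Apply Theorems 3.2, 4.3 and 4.4. □

## 5 METRIC AND EUCLIDEAN INSTANCES

### 5.1 Metric costs

An instance is *metric* if $G=K_n$ and the costs satisfy the triangle inequality. Every tour is then within a factor $\lfloor n/2\rfloor$ of the shortest one. This is a folklore fact, and we recall its proof below. For odd $n$, the ENF solution has no better guarantee than an arbitrary tour.

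**Theorem 5.1.** *For metric instances on $n\ge3$ vertices:*

1. *both prices are at most $\lfloor n/2\rfloor$;*
2. *if $n$ is odd, the supremum of $\mathrm{PoF}_P$ is $(n-1)/2$;*
3. *the suprema of $\mathrm{PoF}_P$ and $\mathrm{PoF}_Q$ are at least $n/8$ and $n/16$, respectively.*

*Proof.* (1) Lay out a shortest tour on a circle of circumference $P_{\min}$. Each edge costs at most the length of the shorter arc between its ends. So a uniformly random diameter separates the ends of $e$ with probability at least $2c(e)/P_{\min}$. Any tour $H$ has an even number of separated edges, hence at most $2\lfloor n/2\rfloor$. Taking expectations gives $P(H)\le\lfloor n/2\rfloor P_{\min}$.

For the second price, apply Lemma 2.2 to a tour minimizing $Q$. If $Q_{\min}>0$, we get $Q_N/Q_0\le P_0/P_N\le\lfloor n/2\rfloor$.

(2) On $\mathbb Z_n$, let an edge of step $k$ have $c^0$-cost $k+\eta$, where $\eta>0$. All triangle inequalities are strict, so small perturbations remain metric.

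Let $k_1<\dots<k_t$ consist of the powers of 2 below $r=(n-1)/2$, followed by $r$. Each $k_i$ is coprime to $n$, so $E_{k_i}$ is a uniform tour of level $\gamma_i=k_i+\eta$. Also $\gamma_{i+1}<2\gamma_i$. No tour costs less than $n\gamma_1$, so condition (c) is vacuous. Lemma 2.3 and Remark 2.4 show that the supremum is at least $(r+\eta)/(1+\eta)$. Now let $\eta\to0$.

(3) Let an edge of step $k$ have $c^0$-cost $\lfloor k/2\rfloor+2$. The triangle inequalities are again strict. The tour $E_1$ has level 2. By [1], there is a uniform tour of level $\gamma\ge3$ in $E_{2\gamma-4}\cup E_{2\gamma-3}$ whenever $2\gamma-3<n/2$. At most one further edge cost occurs, namely the next integer. Hence the levels of uniform tours form an interval $\{2,\dots,g\}$ with $g\ge n/4$. As in (2), the supremum of $\mathrm{PoF}_P$ is at least $g/2$.

For the second price, add $\varepsilon w_\gamma\sigma(e)$ to each edge of cost $\gamma\le g$, where $\sigma$ is as in Remark 2.4. Choose $w_\gamma>0$ so that the least value of $Q^\varepsilon$ among uniform tours of level $\gamma$ is $\varepsilon/(\gamma+2)$. For $\gamma\ge3$ we have

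$$\frac{\gamma-1}{\gamma}+\frac{\gamma+2}{\gamma+1}<2.$$

So, for small $\varepsilon$, the best tour of level $\gamma-1$ beats every tour of level $\gamma$. Tours that are not uniform have $Q^\varepsilon\ge1/2$. Thus every NF solution has $Q^\varepsilon\ge\varepsilon/4$, while $Q_{\min}=\varepsilon/(g+2)$. This gives $\mathrm{PoF}_Q\ge(g+2)/4\ge n/16$. □

### 5.2 Points in the plane

In the plane, edge costs can no longer be perturbed independently. We use two groups of regular polygons instead. Each group can be traversed with equal edges at every scale that we need. For each scale, a movable arm controls the length of the edges joining the two groups.

**Theorem 5.2.** *For infinitely many $n$, there are $n$ distinct points in the Euclidean plane with $\mathrm{PoF}_P=\Omega(n/\log n)$.*

*Proof.* Let $t$ be large and $m=2^{t+2}+1$. Identify the plane with $\mathbb C$. Let $X$ be the vertex set of a regular $m$-gon of diameter 1 that contains the points 0 and 1. Its points have real parts in $[0,1]$, and its chord lengths are

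$$\delta_k=\frac{\sin(\pi k/m)}{\cos(\pi/(2m))},\qquad1\le k\le\frac{m-1}2 .$$

Put $\gamma_j=\delta_{2^{j-1}}$ for $1\le j\le t$. These numbers increase and satisfy $\gamma_{j+1}<2\gamma_j$. We have $\gamma_1\le4/m$, and $1/3<\gamma_t<2/5$ because $\gamma_t\to\sin(\pi/8)$.

*The points.* Let $u$ be a complex number of modulus 1, chosen below, and put $\tau_j=(\gamma_j+\varepsilon^j)u$. For small $\varepsilon$ we have $|\tau_j|<1/2$. We use the following congruent copies of $X$.

- The *base* consists of $X+a$ for $a=0,\dots,12t-1$.
- For $1\le j\le t$, *arm* $j$ consists of $X+j+\tau_j$ and of $\mathrm iX+j+\mathrm ia+\tau_j$ for $a=0,1,2$. Its *tip* is the point $v_j=j+3\mathrm i+\tau_j$.
- For $j<t$ we have $0<|v_{j+1}-v_j|<2$. Choose a point $o_j$ at distance 1 from both tips, continuously in $\varepsilon$. *Hinge* $j$ consists of $v_j+(o_j-v_j)X$ and $v_{j+1}+(o_j-v_{j+1})X$.

Each vertex of each polygon is a separate city, even when locations coincide. So $n=(18t-2)m$. For all small $\varepsilon\ge0$, the base polygons are connected through shared locations, and so are the arms and hinges taken together.

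Hinge cities have imaginary part at least $3/2$, so they are at distance at least $1/2$ from the base. The city at the point $12t$ is at distance at least 1 from every city outside its own polygon.

A city of arm $j$ lies at $w+\tau_j$, where $w$ depends on neither $u$ nor $\varepsilon$. If a base city lies at $v\ne w$, then $|w-v+\gamma_ju|$ takes any given value for at most two choices of $u$. We choose $u$ so that none of these finitely many distances is a chord length $\delta_k$.

We now verify the conditions of Lemma 2.3.

*Condition (a).* Since $m$ is odd, the chords of length $\gamma_j$ form a single cycle on each polygon. Two disjoint cycles through coincident cities can be merged by exchanging the successors of these cities, and this does not change the segments used. Repeated merging gives one cycle through the base and one through the arms and hinges.

The first cycle uses a chord $[v,v']$ of $X+j$, and the second uses its translate $[v+\tau_j,v'+\tau_j]$. Replace these two edges by $[v,v+\tau_j]$ and $[v',v'+\tau_j]$. We obtain a tour $H_j$ with $n-2$ edges of length $\gamma_j$ and two of length $\gamma_j+\varepsilon^j$. It is uniform of level $\gamma_j$, and $Q^\varepsilon(H_j)=\varepsilon^j$.

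*Condition (b).* Let $H$ be uniform of level $\gamma<\gamma_j$, so that $\gamma<1/2$. Its edges at the city $12t$ stay within one polygon. Hence $\gamma$ is a chord length, and these edges have length $\gamma$ for every $\varepsilon$.

Some edge of $H$ leaves the base. It is too short to reach a hinge, so it joins a base city $v$ to a city $w+\tau_{j'}$ of some arm $j'$. By the choice of $u$, we have $w=v$. Therefore $\gamma=\gamma_{j'}$ with $j'<j$, and this edge has length $\gamma+\varepsilon^{j'}$. So $Q^\varepsilon(H)\ge\varepsilon^{j'}$, which proves (b).

*Condition (c).* Consider the base cities whose real part differs from every integer by at least $\gamma_1$. They are pairwise at distance at least $\gamma_1$. As $t\to\infty$, we have $\gamma_1\to0$ and $X$ becomes equidistributed on a circle, so these cities form a fraction $1-o(1)$ of the base. The base contains more than $2n/3$ cities, so for large $t$ there are more than $n/2$ of them. Shortcutting any tour to these cities shows that $P^0>n\gamma_1/2$. Condition (c) is thus vacuous.

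We have $P^0_{\min}\le n\gamma_1$ and $\gamma_t/\gamma_1>m/12$. Fix a small $\varepsilon>0$ as in Lemma 2.3, and then move coincident cities slightly apart. Beaten tours remain beaten, so the resulting point set satisfies

$$\mathrm{PoF}_P\ \ge\ \frac m{12}\ \ge\ \frac{n}{216\log_2n}.\qquad\square$$

## 6 CONCLUSION

We have determined the worst-case quality of the two extreme NF solutions for BTSP. Each approximates its preferred objective within a factor that does not depend on the costs. On complete graphs the best such factor is $\Theta(\sqrt n\,2^{n/2})$, and for metric costs it is $\Theta(n)$. The small ratios observed on TSPLIB therefore do not extend to a constant guarantee, and for the total cost this already fails in the plane.

Our examples rely on finely tuned costs and say nothing about typical instances. For planar points, a factor $\log n$ separates our bounds on $\mathrm{PoF}_P$, and we have not determined the order of $\mathrm{PoF}_Q$.
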